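# Limit Laws for Pipelined Data Dissemination in Shared Loss Multicast Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit law of the time needed to reach every leaf of a $K$-ary multicast tree of height $h$ with independent packet losses, when relays have unlimited buffers and may forward while still receiving. Consider first a file of $\rho h+o(\sqrt h)$ packets, $\rho>0$, with link loss probabilities drawn independently from a finite set. The completion time of the fastest protocol is an explicit linear term, minus $\frac2\theta\log h$, plus a discretized Gumbel variable with a random shift. Consider next a periodic stream below capacity, forwarded in order over links with a common loss probability. Its stationary delay is a linear term, minus $\frac3{2\theta}\log h$, plus $\frac1\theta\log\log h$, plus a discretized Gumbel variable with no random shift. In each case $\theta$ solves an explicit minimization problem. Both times are maxima of last passage times indexed by a tree. We analyse them through an exact martingale that comes from Burke's theorem.

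## I. Introduction

Software updates and live feeds are often sent over a multicast tree whose links lose packets. A transfer ends only when the slowest receiver has been served, so its duration is a maximum of many dependent arrival times. Yadgar, Cohen and Gurewitz [1] sought the distribution of this maximum through extreme value theory. They obtained upper and lower bounds on its mean, which in general differ in the leading constant.

In [1] a relay collects the whole file before forwarding any of it, so $M$ packets need at least $Mh$ slots. Forwarding each packet on arrival reduces this to order $M+h$, and no protocol does better (Lemma 1). We study this pipelined system.

Pipelining changes the mathematics. Without it, the arrival times form a branching random walk. With it, packets queue behind one another, and the arrival time at a leaf is a last passage time on an $M\times h$ grid. The state handed from a node to its children is an entire sequence, and increments along a branch are no longer independent. For files we take $M$ proportional to $h$, that is, logarithmic in the number of receivers. On this scale the file length, the depth and the number of receivers all affect the leading term.

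### Main contribution

Let $K\ge2$ be fixed and $h\to\infty$.

- **Files.** Let $M=\rho h+o(\sqrt h)$, and let the loss probabilities be i.i.d. with finite support. Theorem 1 shows that the optimal completion time $T_h$ satisfies
$$\sup_{x\in\mathbb Z}\Big|\mathbb P(T_h<x)-\mathbb E\exp\big(-c_*De^{-\theta(x-b_h)}\big)\Big|\to0,\qquad \mathbb ET_h=b_h+O(1).$$
Here $b_h$ is explicit, with logarithmic term $-\frac2\theta\log h$, and $D>0$ is the limit of a derivative martingale. Heterogeneous losses were left open in [1].
- **Reliability.** In the same model, Proposition 1 gives $\mathbb P(T_h\ge b_h+x)\le C(1+x)e^{-\theta x}$ for all $x\ge0$ and $h\ge2$.
- **Streams.** For a stable periodic source, in-order retransmission and a common loss probability, Theorem 2 shows that the classical Gumbel law holds with no random shift. The centering contains an additional $\log\log h$ term.

Section II reviews earlier work and Section III defines the model. Sections IV and V develop the tools for one branch of the tree. Section VI treats files and Section VII treats streams. Section VIII gives numerical examples and Section IX concludes. The longer proofs of lemmas are in the appendices.

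## II. Related Work

Ghaderi, Towsley and Kurose [2] counted transmissions in lossy multicast trees. Swapna, Eryilmaz and Shroff [3] showed that single hop broadcast throughput has a transition when the file size is logarithmic in the number of receivers. The link between coded lines and tandem queues appears in Dikaliotis et al. [4]. Pathwise optimality of network coding is due to Haeupler, Kim and Médard [5], and coding with feedback is treated in [6]. Lemma 1 is a version of these facts. Baccelli et al. [7] used last passage percolation to prove that multicast overlays have scalable throughput.

### Extreme value theory

For branching random walks, and hence for the protocol of [1] with fixed $M$, the speed is classical [8]. Addario-Berry and Reed [9] proved the correction $-\frac3{2\theta}\log h$. Aïdékon [10] proved the limit law in the nonlattice case, with a random shift of the kind found by Lalley and Sellke [11]. Our tree argument follows the second moment scheme of Bramson, Ding and Zeitouni [12], and the splitting of a path into three parts follows [9]. Finite dimensional states are treated in work on matrix branching random walks [13] and cascades of finitely many types [14]. Benjamini and Maillard [15] studied point-to-point distances on the product of a tree and a line.

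### Last passage percolation

On a single line, the upper tail was found by Johansson [16] and sharpened by Byun et al. [17]. The first step of Lemma 6 is a variant of that sharp estimate. Ganguly, Hegde and Zhang [18] proved Brownian behaviour of paths in the upper tail of continuum models. Lemma 2 extends an identity of Rains to general initial data, by the method of Emrah, Janjigian and Seppäläinen [19]. Lemma 7 adapts the martingale approach to conditioned walks [20], [21]. We know of no earlier limit law for the pipelined tree in either of our settings.

## III. Problem Formulation

The network is the complete $K$-ary tree of height $h$. A node $v$ has level $|v|$ and parent $v^-$. The link into $v$ has loss probability $p(v)$. These are i.i.d. with finite support $p_1<\dots<p_d$ in $(0,1)$, and all probabilities average over them. Given these values, erasures are independent over links and slots.

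A link carries one packet per slot, acknowledgements are immediate, and buffers are unlimited. Unlike in [1], a node may receive and transmit in the same slot. If each link retransmits its oldest undelivered packet, then after slot $t$ node $v$ holds
$$r_v(t)=\min\{r_{v^-}(t-1),\ r_v(t-1)+\mathbf 1[\text{slot $t$ is not erased on this link}]\}\tag1$$
packets. The root holds $M$ packets and the other nodes start with none. Let $T_h$ be the first time at which all leaves hold $M$.

**Lemma 1.** *For every erasure pattern, no protocol delivers the file to all leaves before $T_h$, even if the pattern is known in advance. If packets are vectors over a field with at least $K$ elements, $T_h$ is attainable even when a node must send the same packet to all its children.*

*Proof.* Let $q$ be the number of possible packets. Fix the pattern and any randomness used by the protocol. The history received by $v$ up to slot $t$ is a function of the history of $v^-$ up to slot $t-1$. It also grows by at most one packet per unerased slot. By induction it takes at most $q^{r_v(t)}$ values as the file varies, so decoding requires $r_v(t)=M$.

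Conversely, a vector space over such a field is not a union of $K$ proper subspaces. A node can therefore send one combination that is new to every child of smaller rank. The ranks then obey (1). ∎

Write $\mathrm{Geom}(p)$ for the law $(1-p)p^k$, $k\ge0$. A *column* consists of a loss probability $p$ and, given $p$, i.i.d. $\mathrm{Geom}(p)$ weights $\omega(m)$ indexed by *rows* $m\in\mathbb Z$. A *profile* is a function $f:\mathbb Z\to\mathbb Z\cup\{-\infty\}$ whose support $\{f>-\infty\}$ is nonempty and bounded below. A column acts on a profile by
$$(f\omega)(m)=\max_{i\le m}\{f(i)+\omega(i)+\dots+\omega(m)\}.\tag2$$
Let $f_\circ$ be the profile supported on row $0$ with $f_\circ(0)=0$.

Number the packets from $0$, and let $\omega_v(m)$ count the failed attempts of packet $m$ on the link into $v$. By memorylessness these form independent columns. Put $f_{\rm root}=f_\circ$ and $f_v=f_{v^-}\omega_v$. Then (1) gives
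$$T_h=h+M-1+\max_{|v|=h}f_v(M-1).\tag3$$

We now define the constants. For $\alpha=(\theta,\lambda)\in(0,\infty)^2$ put
$$z=\frac{e^\lambda-1}{e^{\lambda+\theta}-1},\quad w=e^\theta z,\quad B_p(\alpha)=\frac{1-p/w}{1-p/z},\quad \Lambda(\alpha)=\log\mathbb EB_p(\alpha).\tag4$$
Thus $z<w<1$ and $e^\lambda=(1-z)/(1-w)$. We work on $\mathcal D=\{z>p_d\}$. This set is convex, because $z>p$ is equivalent to $\mathbb Ee^{\theta\,\mathrm{Geom}(p)-\lambda}<1$. For $\rho>0$ let
$$\gamma=\gamma(\rho)=\min_{\alpha\in\mathcal D}\frac{\log K+\Lambda(\alpha)+\rho\lambda}{\theta}.\tag5$$
The ratio diverges at the boundary of $\mathcal D$ and at infinity. From now on $\alpha$ is a minimizer, shown in Section V to be unique. With $\chi=\Lambda+\log K$ and $\mu=\lambda/\theta$,
$$\nabla\Lambda=(\gamma,-\rho),\qquad\langle\alpha,\nabla\Lambda\rangle=\chi.\tag6$$
Positive constants $c,C$ may depend on $K$, the loss law and $\rho$.

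## IV. Preliminaries

For a profile $f$ put
$$x_m(f)=(f(m),-m),\qquad a_m(f)=e^{\langle\alpha,x_m(f)\rangle},\qquad Z(f)=\sum_m a_m(f),$$
and assume $Z(f)<\infty$. Let $S$ be a random walk from $0$ with $\mathrm{Geom}(w)$ steps. If $f$ is supported in $[m_0,\infty)$, define
$$\Phi(f)=e^{-\lambda m_0}\,\mathbb E\exp\Big(\theta\max_{m\ge m_0}\{f(m)-S(m-m_0)\}\Big).\tag7$$
Split the expectation according to the first maximizing $m$. The factor $e^{-\theta S(m-m_0)}$ turns each of the first $m-m_0$ steps into a $\mathrm{Geom}(z)$ step and contributes $e^{-\lambda}$ per step. Hence
$$\Phi(f)=\sum_m a_m(f)\,\pi_m(f).\tag8$$
Here $\pi_m$ is the probability that $\tilde S(k)\ge f(m+k)-f(m)$ for all $k$, strictly for $k<0$. The walk $\tilde S$ is nondecreasing and two-sided, with $\tilde S(0)=0$, $\mathrm{Geom}(w)$ steps to the right and $\mathrm{Geom}(z)$ steps to the left.

So $\Phi$ does not depend on $m_0$. It is increasing, $\Phi(f\vee g)\le\Phi(f)+\Phi(g)$, and $\max_m a_m\le\Phi\le Z$. We write $\Phi_{\alpha'}$ and $Z_{\alpha'}$ for other parameters $\alpha'\in\mathcal D$. Lemmas 2 and 3 hold for all of them.

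**Lemma 2.** $\mathbb E[\Phi(f\omega)\mid p]=B_p\,\Phi(f)$.

*Proof.* Take $m_0=0$. Put $I(k)=S(k)-S(k-1)$ and
$$J(k)=\max_{m\ge k}\{\omega(k)+\dots+\omega(m)-S(m)+S(k)\}.$$
Then $J(k-1)=\omega(k-1)+(J(k)-I(k))_+$. Put $I'(k)=\omega(k-1)+(I(k)-J(k))_+$, and let $S'$ be the walk with steps $I'$.

For independent $I\sim\mathrm{Geom}(w)$ and $J\sim\mathrm{Geom}(p/w)$, the minimum is $\mathrm{Geom}(p)$ and is independent of $I-J$. So $(\omega+(I-J)_+,\omega+(J-I)_+)$ has the law of $(I,J)$. This is Burke's property. Since $p<w$, the recursion for $J$ has a unique stationary law, which must be $\mathrm{Geom}(p/w)$. Applying the property row by row, $J(0)$ is independent of $S'$, and $S'$ has the law of $S$.

Finally $J(k)-S(k)=J(0)-S'(k)$, so
$$\max_m\{(f\omega)(m)-S(m)\}=J(0)+\max_k\{f(k)-S'(k)\},$$
and $\mathbb Ee^{\theta J(0)}=B_p$. ∎

A *line* is a sequence of independent columns, with filtration $\mathcal F_n$. Put $f_n=f\omega_1\cdots\omega_n$. Define the *slack* of a value $x$ at row $m$ after $n$ columns by $s(n,m,x)=\chi n+\lambda m-\theta x$, and set
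$$s_n(m)=s(n,m,f_n(m)),\qquad V_n=\min_m s_n(m),\qquad W_n=e^{-\chi n}\Phi(f_n)\ge e^{-V_n}.$$
For a fixed finitely supported $f$, Lemma 2 at $\alpha$ and at $(\theta,\lambda-c)$ gives
$$K^n\mathbb Ee^{-V_n}\le\Phi(f),\qquad K^n\mathbb Ee^{-s_n(m)}\le Ce^{Cn-cm}.\tag9$$
The *tilted law* $\mathbb Q_f$ has density $e^{-n\Lambda}\Phi(f_n)/\Phi(f)$ on $\mathcal F_n$. Under it $(f_n)$ is again a Markov chain.

## V. New Results for the Tilted Last Passage Chain

Under the tilted law a profile has one dominant peak, which moves like a planar random walk. This section makes that precise.

**Lemma 3.** $cZ(f)\le\Phi(f)\le Z(f)$, *with $c$ locally uniform in $\alpha\in\mathcal D$.*

*Proof.* We have $\mathbb Ee^{\theta\,\mathrm{Geom}(z)}=e^\lambda$ and $\mathbb Ee^{-\theta\,\mathrm{Geom}(w)}=e^{-\lambda}$. By Jensen's inequality there is $\epsilon>0$ with $\frac z{1-z}<\mu-\epsilon$ and $\mu+\epsilon<\frac w{1-w}$.

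Call $m$ a peak if $f(m+k)-f(m)\le\mu k+\epsilon|k|$ for all $k$. At a peak $\pi_m\ge c$, since a walk with positive drift stays positive with positive probability. For any $m$, a maximizer $m'$ of $f(m')-\mu m'-\epsilon|m'-m|$ is a peak, and $a_m\le a_{m'}e^{-\theta\epsilon|m-m'|}$. So the peaks carry a fixed fraction of $Z$, and (8) applies. ∎

The *tip* $X(f)\in\mathbb Z^2$ is $x_m(f)$ at the first $m$ that maximizes $a_m(f)$.

**Lemma 4.** *There are $\kappa<1$ and a translation invariant function $\ell(f)\ge1$, called the width and finite for finitely supported $f$, such that*
$$\langle\alpha,x_m(f)-X(f)\rangle\le C\ell(f)-c|x_m(f)-X(f)|\quad\text{on the support of }f,\tag{10}$$
$$\mathbb E_{\mathbb Q_f}e^{\ell(f_1)}\le\kappa e^{\ell(f)}+C.\tag{11}$$

*Proof.* See Appendix A. ∎

Put $\ell_n=\ell(f_n)$ and $Y_n=X(f_n)-n\nabla\Lambda$. By (6), $V_n=-\langle\alpha,Y_n\rangle$. By (10), $W_n\le e^{C\ell_n-V_n}$.

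**Lemma 5.** *Under $\mathbb Q_f$, with $\ell(f)<\infty$:*

(a) *There is a martingale $N_n$ with $|N_n-Y_n|\le C\ell_n$.*

(b) *$\mathbb Ee^{\langle\xi,Y_n-Y_0\rangle}\le\exp(C|\xi|\ell_0+Cn|\xi|^2)$ for $|\xi|\le c$.*

(c) *The process $(Y_{\lfloor n\cdot\rfloor}-Y_0)/\sqrt n$ converges to Brownian motion with covariance $\Sigma=\nabla^2\Lambda$, uniformly over $\ell(f)\le n^{2/5}$.*

*Proof.* See Appendix B. ∎

**Lemma 6.** *There is a positive multiple $\varphi$ of a nondegenerate centered Gaussian density such that, for profiles $f,g$ and integers $m,x$,*
$$\mathbb P\Big(\max_i\{f_n(i)+g(m-i)\}\ge x\Big)=\frac{e^{n\Lambda+\lambda m-\theta x}}{n}\Phi(f)\Phi(g)\Big[\varphi\Big(\frac{(x,-m)-n\nabla\Lambda-X(f)-X(g)}{\sqrt n}\Big)+\epsilon_n\Big].$$
*Always $|\epsilon_n|\le C$. Also $\epsilon_n\to0$, uniformly in $m,x$ and in $f,g$ of bounded width.*

*Proof.* See Appendix C. ∎

By Lemma 6, $\mathbb Q_{f_\circ}(X(f_n)=X,\ \ell_n\le A)\le C_A/n$ for every $X$. So the Gaussian limit in Lemma 5 cannot lie on a line, and $\Sigma$ is positive definite.

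By Lemmas 2 and 3, $\Lambda=\lim n^{-1}\log\mathbb EZ(f_n)$ is convex. Every minimizer of (5) minimizes the convex function $\Lambda+\rho\lambda-\gamma\theta$, with a positive definite Hessian. Hence it is unique. By the implicit function theorem applied to (6), it is smooth in $\rho$. The constants in our upper bounds are locally uniform in $\rho$, as their proofs show.

The last tool is a ballot theorem. We allow $\mathcal F_0$ to be nontrivial and $f_0$ to be random, provided that $\mathbb Ee^{\ell_0}<\infty$ and $X(f_0)$ has all moments. Fix $\sigma=\pm1$. Call an adapted process $R$ *admissible* if
$$\|R_j-\sigma V_j\|_q\le C_q(1+j)^{1/3}\quad\text{for all }j\text{ and all }q<\infty.$$
For $y\ge1$ put $\tau=\min\{j:R_j<-y\}$ and $U_n=(R_n+y)\mathbf 1[\tau>n]$.

**Lemma 7.** *The following hold under the tilted law, with constants depending also on the initial law and the $C_q$.*

(a) *$\mathbb E[e^{\ell_n};\tau>n]\le Cy/\sqrt n$.*

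(b) *The $L^1$ limit $u_k=\lim_n\mathbb E[U_n\mid\mathcal F_k]$ exists and is a nonnegative martingale. Moreover $\mathbb Eu_0\le Cy$ and $\mathbb E|u_k-U_k|\le Cyk^{-1/10}$. For fixed $k$, $u_k/y\to1$ in $L^1$ as $y\to\infty$.*

(c) *For a suitable $c>0$ let $\nu_\sigma(dY)=c\,(-\sigma\langle\alpha,Y\rangle)_+e^{-Y^{\top}\Sigma^{-1}Y/2}dY$. Then*
$$\mathbb E\Big|\sqrt n\,\mathbb E[\phi(Y_n/\sqrt n);\tau>n\mid\mathcal F_k]-u_k\int\phi\,d\nu_\sigma\Big|=o(y),$$
*uniformly in $k,y\le n^{1/3}$ and in $\phi$ with bounded supremum and Lipschitz norms.*

(d) *If $\tilde R$ is also admissible and $y^3\le k\le n^{1/3}$, then*
$$\sqrt n\,\mathbb Q\big(\tau>n,\ \min_{k\le j\le n}\tilde R_j<0\big)\le Cyk^{-1/10}+o(y).$$

*Proof.* See Appendix D. ∎

## VI. Asymptotic Analysis of the Completion Time

For use in Section VII, we let the root carry any fixed finitely supported profile $F$, on which constants may depend. We write $V(v),W(v),U(v),u(v)$ for the values on the line from the root to $v$, taking $R=V$ and $\sigma=1$ in Lemma 7. In the tree, $\mathcal F_k$ is generated by the first $k$ levels.

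For a function $\Psi$ of a line of length $k$,
$$\mathbb E\sum_{|v|=k}W(v)\Psi(v)=\Phi(F)\,\mathbb E_{\mathbb Q_F}\Psi.\tag{12}$$
The sums $\sum_{|v|=k}W(v)$ form a martingale, so
$$\mathbb P(V(v)<-y\text{ for some }v)\le\Phi(F)e^{-y}.\tag{13}$$

### A. Upper bound

Take a line of $n$ columns and a target row $m$. Read the columns from last to first, and the rows downward from $m$. Applying $i$ such columns to $f_\circ$ gives the *backward profile* $g_i$, and
$$f_n(m)=\max_{m'\ge0}\{f_{n-i}(m-m')+g_i(m')\}.\tag{14}$$
Slack is additive in this decomposition. Put
$$s_i'(m')=s(i,m',g_i(m')),\qquad V_i'=\min_{m'}s_i'(m'),\qquad H_i=\max_{m'\ge0}\{(i+m')^{1/4}-s'_i(m')\}.$$

Fix $k'\ge0$, and call a subtree rooted at level $h-k'$ a *cluster*. For a nonempty set $\mathcal S$ of leaves of one cluster and $i\ge k'$, let $g_i^{\mathcal S}$ be the maximum of their backward profiles. These profiles evolve by common columns, which we continue indefinitely. Let $\mathbb Q^{\mathcal S}$ have density proportional to $e^{-i\Lambda}\Phi(g_i^{\mathcal S})$.

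**Lemma 8.** *Under $\mathbb Q^{\mathcal S}$ the chain $(g_i^{\mathcal S})_{i\ge k'}$ satisfies the assumptions of Lemma 7. The process $H$ of any leaf of the cluster is admissible for it, with $\sigma=-1$.*

*Proof.* See Appendix E. ∎

Let an event $E$ depend on the first $n_1$ columns of a line, and $E'$ on the last $n_2$, where $n_1+n_2\le0.9n$. Lemma 6, applied to the columns between them, gives
$$K^n\,\mathbb P(E,\ E',\ f_n(m)\ge x)\le Cn^{-1}e^{s(n,m,x)}\,\mathbb Q_F(E)\,\mathbb Q_{f_\circ}(E').\tag{15}$$
By Lemma 7(a), and Lemma 8 with $k'=0$, it follows that for $y,y'\ge1$,
$$K^n\,\mathbb P\big(V_j\ge-y\text{ and }H_j\ge-y'\text{ for }j\le n/4,\ f_n(m)\ge x\big)\le Cyy'n^{-2}e^{s(n,m,x)}.\tag{16}$$
The power $n^{-2}$ produces the coefficient $2$ in the centering.

Fix a target $(m,x)$ and put $L=s(h,m,x)$ and $t=e^L/h^2$. We use three terms.

- A leaf is *late* if $f_v(m)\ge x$.
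- A node of level at least $h/2$ is *regular* if $V_j\ge-y$ for all $j\le h/2$ on its line.
- A regular node of level $j$ is a *breach* if $s_j(m')<L-y'-(h-j+m-m')^{1/4}$ for some $m'\le m$, and none of its proper ancestors is a breach.

**Lemma 9.** *A regular late leaf with no breach on its line has $H_i\ge-y'$ for $i\le h/2$. The expected number of breaches is at most $Ctye^{-y'}$.*

*Proof.* By (14), some $m'$ has $s_{h-i}(m-m')+s_i'(m')\le L$. The first term is at least $L-y'-(i+m')^{1/4}$, which proves the first claim.

For the second, fix $(j,m')$ and put $d'=h-j+m-m'$. If $d'\ge\sqrt h$, then (9) bounds the expected number of breaches at $(j,m')$ by $Ce^{L-y'-d'^{1/4}}$. These terms sum to at most $Cte^{-y'}$.

If $d'<\sqrt h$, apply the first argument to the backward profiles from $(j,m')$. No ancestor is a breach and $d'\mapsto d'^{1/4}$ is subadditive, so $H_i\ge0$ for $i\le j/4$. Now (16) gives the bound $Ctye^{-y'-d'^{1/4}}$, which is summable over $(j,m')$. ∎

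Define the centering
$$b_h=h+M+\frac{\chi h+\lambda M-2\log h}{\theta}=(1+\gamma)h+M+\mu(M-\rho h)-\frac2\theta\log h.\tag{17}$$
By (3), the event $T_h\ge x$ is the existence of a late leaf for a target with $t=e^{-\theta-\lambda}e^{-\theta(x-b_h)}$.

**Proposition 1.** *A late leaf exists with probability at most $Ct(1+\log_+(1/t))$. Hence, for all $h\ge2$, $M\ge1$ and $x\ge0$,*
$$\mathbb P(T_h\ge b_h+x)\le C(1+x)e^{-\theta x}.$$
*The constant is locally uniform in $\rho$.*

*Proof.* Take $y'=1$. By (13), Lemma 9 and (16), the probability is at most $Ce^{-y}+Cty$. Choose $y=1+\log_+(1/t)$. Bounded $h$ is covered by (9). ∎

### B. The probability that a subtree is late

For $|v|=k$ let $E_v$ be the event that a regular late leaf lies below $v$. Put $\beta=(m-\rho h)/\sqrt h$.

**Proposition 2.** *There is a continuous $\psi:\mathbb R\to[0,\infty)$, independent of $F$ and with $\psi(0)>0$, with the following property. For $A\ge1$ and $\delta>0$ there are $k_0,h_0$ such that*
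$$\mathbb E\sum_{|v|=k}\big|\mathbb P(E_v\mid\mathcal F_k)-\psi(\beta)\,t\,W(v)U(v)\big|\le\delta ty\tag{18}$$
*whenever $h\ge h_0$, $k_0\le k\le h^{1/4}$, $1\le y\le k^{1/3}$, $|\beta|\le A$ and $1/h\le t\le A$.*

*Proof.* We choose the parameters in the following order: $y'$ large; then $k'\ge y'^3$ large and $\varepsilon<1/10$ small; then $k_0$; then $h_0$. Put $n=\lfloor(1-\varepsilon)h/2\rfloor$.

*Step 1: good leaves.* Call a late leaf *basic* if $V_j\ge-y$ and $H_j\ge-y'$ for all $j\le n$. By (16), the expected number of basic leaves is at most $Ctyy'$. Call a basic leaf *good* if also
$$\sum_{m'}e^{-s_j(m')/2}\le e^{-j^{1/4}}\quad(k\le j\le h-n),\qquad V'_i\le-i^{1/4}\quad(k'\le i\le n).\tag{19}$$
By (10), each condition says that an admissible process is nonnegative. So (15) and Lemma 7(d) bound the contribution of failures with $j\le n$ or $i\le n$.

A failure with $n<j\le h-n$ requires, outside an event of superpolynomially small tilted probability, one of two things. Either $V_n\le\varepsilon^{1/4}\sqrt n$, or $V$ falls by $\frac12\varepsilon^{1/4}\sqrt n$ within $h-2n$ steps. By Lemmas 7(c) and 5(c), this together with $\tau>n$ has tilted probability at most $(\eta(\varepsilon)+o(1))y/\sqrt h$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Apply (15) with $n_1=h-n$ and $n_2=\lfloor h/4\rfloor$.

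In total, the expected number of basic leaves that are not good is at most
$$Ctyy'\big(k^{-1/10}+k'^{-1/10}+\eta(\varepsilon)+o(1)\big).\tag{20}$$

*Step 2: pairs.* Condition on the line of a good leaf. We bound the expected number of good leaves that branch from it at level $j$, for $k\le j<h-k'$.

- If $j\ge h-n$, such a leaf has $V_i'\le-i^{1/4}$ at $i=h-j$. This event involves only fresh columns, so (9) gives the bound $e^{-i^{1/4}}$.
- If $\sqrt h\le j<h-n$, Lemma 2 and (19) give the bound $e^LW_j\le Ah^2e^{-2j^{1/4}}\le Ce^{-j^{1/4}}$.
- If $j<\sqrt h$, an optimal path of the new leaf leaves column $j$ at some row $m'$. The line restarted from that point has $V\ge-y-s_j(m')$ for $n-j$ steps. By (16) and (19) the bound is $Cty'\sum_{m'}(y+s_j(m'))e^{-s_j(m')}\le Cy'e^{-j^{1/4}}$.

Consider ordered pairs of good leaves that share an ancestor at level $k$ and lie in different clusters. Their expected number is therefore at most
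$$Ctyy'^2\sum_{j\ge\min(k,k')}e^{-j^{1/4}}.\tag{21}$$

*Step 3: one leaf per cluster.* Order the leaves of each cluster. Let $\mathcal N_v$ count the basic leaves below $v$ that are the first late leaf of their cluster.

If $E_v$ occurs and there is no breach below $v$, then $\mathcal N_v\ge1$ by Lemma 9. Conversely, a good leaf is regular. Thus $|\mathbf 1_{E_v}-\mathcal N_v|$ is at most the total number, below $v$, of breaches, basic leaves that are not good, and pairs counted in (21). Our choice of parameters gives
$$\mathbb E\sum_{|v|=k}|\mathbf 1_{E_v}-\mathcal N_v|\le\delta ty/2.$$

*Step 4: the mean of $\mathcal N_v$.* The indicator that leaf $\iota$ is the first late leaf of its cluster is a difference of two indicators of the form "some leaf of $\mathcal S$ is late". The sets are $\mathcal S=\{1,\dots,\iota\}$ and $\mathcal S=\{1,\dots,\iota-1\}$.

For nonempty $\mathcal S$, apply Lemma 6 to $f_n$, $g_n^{\mathcal S}$ and the $h-2n$ middle columns. The corresponding term of $\mathbb E[\mathcal N_v\mid\mathcal F_k]$ is
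$$c_{\mathcal S}\frac{e^LW(v)}{h-2n}\,\mathbb E_{\mathbb Q_F\otimes\mathbb Q^{\mathcal S}}\Big[\varphi\Big(\frac{\beta\sqrt h\,(\mu,-1)-Y_n-Y_n'+O(\log h)}{\sqrt{h-2n}}\Big)+\epsilon_{h-2n};\ \tau>n,\ \tau'>n\,\Big|\,\mathcal F_k\Big].$$
Here $c_{\mathcal S}=e^{-\chi k'}\mathbb E\Phi(g_{k'}^{\mathcal S})$, $Y_n'$ is the centered tip of $g_n^{\mathcal S}$, and $\tau'$ is the first $i$ at which leaf $\iota$ has $H_i<-y'$.

By Lemma 7(a), the event that one of the two widths exceeds $A'$ contributes $O(tye^{-A'})$ in total. So the term $\epsilon_{h-2n}$ is negligible. Apply Lemma 7(c) to both chains, and then replace $u$ by $U$ using Lemma 7(b). This proves (18) with $\psi$ replaced by a continuous function that depends only on $y',k',\varepsilon$.

*Step 5: the function $\psi$.* Fix $y$ so large that $\mathbb E_{\mathbb Q_F}U_k\ge y/2$ for large $k$. Taking expectations shows that the functions obtained for $\delta$ and $\delta'$ differ by at most $C(\delta+\delta')$ on $[-A,A]$. They therefore converge locally uniformly to a function $\psi$ that satisfies (18). The same parameters can be used for any two profiles $F$, so $\psi$ does not depend on $F$.

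It remains to show $\psi(0)>0$. Let $\beta\to0$. Step 4 with $k'=0$ computes the expected number of all basic leaves as
$$(1+o(1))\,t\,\Phi(F)\,\mathbb Eu_0\,\mathbb Eu_0'\;\frac{2}{\varepsilon(1-\varepsilon)}\iint\varphi\Big(\sqrt{\tfrac{1-\varepsilon}{2\varepsilon}}\,(Y+Y')\Big)\nu_+(dY)\,\nu_-(dY').$$
Since $\nu_-$ is the reflection of $\nu_+$, this is at least $ctyy'$ for large $y,y'$, uniformly in small $\varepsilon$. By (20), the good leaves account for at least half of it once $k,k'$ are large and $\varepsilon$ is small.

By Step 2, the number of good leaves below $v$ has second moment at most $K^{k'}+Cy'$ times its mean. The Cauchy–Schwarz inequality gives $\sum_v\mathbb P(E_v)\ge c'ty$, with $c'>0$ independent of large $k$ and $h$. Hence $\psi(0)>0$. ∎

### C. The limit law

We shall use the following inequality, valid for $P_v\in[0,1]$ and $Z_v\ge0$:
$$\Big|\prod_v(1-P_v)-e^{-\sum_vZ_v}\Big|\le\sum_v|P_v-Z_v|+\sum_v\min(Z_v,Z_v^2).\tag{22}$$

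**Theorem 1.** *In the model of Section III, let $\rho>0$ and $M=\rho h+o(\sqrt h)$. With $F=f_\circ$, the sums $\sum_{|v|=k}V(v)W(v)$ converge in probability to a limit $D\in(0,\infty)$. There is $c_*>0$, depending only on $K$, $\rho$ and the loss law, such that*
$$\sup_{x\in\mathbb Z}\Big|\mathbb P(T_h<x)-\mathbb E\exp\big(-c_*De^{-\theta(x-b_h)}\big)\Big|\to0,$$
*where $b_h$ is given by (17). Every moment of $T_h-b_h$ is bounded in $h$.*

*Proof.* Fix $y$. The nonnegative martingale $\sum_{|v|=k}W(v)u(v)$ has a finite limit $D^y$. By (12) and Lemma 7(b), $\sum W(v)U(v)\to D^y$ in probability.

Consider the event that $V\ge-y$ throughout the tree. On it $U=V+y$, and $\sum_{|v|=k}W(v)\to0$ in probability by Lemma 7(a). By (13) this event has probability at least $1-e^{-y}$. So $D$ exists, and it equals $D^y$ on this event.

Let $t$ stay in a compact subset of $(0,\infty)$, and put $Z_v=\psi(0)tW(v)U(v)$. By (12) and Lemma 7(a), the nodes with $V(v)\le k^{1/4}$ contribute $O(k^{-1/4})$ to $\mathbb E\sum Z_v$. The nodes of width above $k^{1/5}$ contribute $o(1)$, by (11) and the bound $U\le y+\chi k$. At all other nodes $Z_v$ is uniformly small. Hence $\mathbb E\sum\min(Z_v,Z_v^2)\to0$ as $k\to\infty$.

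The events $E_v$ are independent given $\mathcal F_k$. Combining (13), (18) and (22) gives
$$\limsup_{h\to\infty}\big|\mathbb P(\text{no late leaf})-\mathbb Ee^{-\psi(0)tD}\big|\le2e^{-y}.$$
Let $y\to\infty$. This proves the limit law for bounded $x-b_h$, with $c_*=\psi(0)e^{-\theta-\lambda}$.

For the lower tail, fix large $y$ and $k$ in (18). For $t\in[e^{-\theta},1]$ and large $h$, a late leaf exists with probability at least $K^{-k}\sum_v\mathbb P(E_v)\ge c_0>0$. For $1\le j\le h/2$, apply this to the $K^j$ independent subtrees at level $j$, with $M-\lceil\rho j\rceil$ packets. The centering changes by $O(j)$, so
$$\mathbb P(T_h<b_h-Cj)\le(1-c_0)^{K^j}.$$
This forces $\mathbb P(D=0)=0$, and monotonicity in $x$ then gives uniform convergence. Together with Proposition 1 and $T_h\ge0$, it also bounds all moments. ∎

## VII. Delay of a Periodic Stream

In this section all links have the same loss probability $p$. The source releases packet $m\in\mathbb Z$ at time $\Delta m$, where $\Delta$ is an integer with $\Delta(1-p)>1$. Each link retransmits its oldest undelivered packet. Let $S_h$ be the time at which packet $0$ has reached all leaves, in the stationary regime.

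Put $\mu=\Delta-1$. As in (3), $S_h=h+\max_{|v|=h}f_v(0)$, where the root now has the value $\mu m$ at every row $m\le0$.

Let $\theta$ minimize $(\log K+\Lambda(\theta,\mu\theta))/\theta$. The range of $\theta$ is a nonempty interval because $\mu>p/(1-p)$, and the ratio diverges at both of its ends. Put $\alpha=(\theta,\mu\theta)$ and $\rho=-\partial_\lambda\Lambda(\alpha)$, which is positive by (4). Then (6) holds, so by convexity $\alpha$ is the minimizer in (5) for this $\rho$.

**Theorem 2.** *In this setting let*
$$b_h'=\Big(1+\frac\chi\theta\Big)h-\frac3{2\theta}\log h+\frac1\theta\log\log h.$$
*There is $c_*'\in(0,\infty)$, depending only on $K,p,\Delta$, such that*
$$\sup_{x\in\mathbb Z}\Big|\mathbb P(S_h<x)-\exp\big(-c_*'e^{-\theta(x-b_h')}\big)\Big|\to0.$$

The idea is that about $\sqrt h$ starting rows compete, each with its own copy of $D$. Averaging over these copies removes the random shift, and their truncated mean produces the $\log\log h$ term.

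*Proof.* Consider the event $S_h\ge h+x$. Every starting row has slack zero, so all rows share the values $L=\chi h-\theta x$ and $t=e^L/h^2$. Put
$$\bar t=t\sqrt h\log h=e^{-\theta(h+x-b_h')}.$$
By monotonicity it suffices to treat $\bar t$ in a compact subset of $(0,\infty)$.

*Step 1: distant rows.* Take the starting row $-m$, with $m=\rho'h=\rho h+\beta\sqrt h$. Inserting $(\theta,\lambda-c(\rho'-\rho))$ in (5) gives
$$\gamma(\rho')\le\gamma(\rho)+\mu(\rho'-\rho)-c(\rho'-\rho)^2$$
for $\rho'$ near $\rho$. For $|\beta|\le\log h$, apply Proposition 1 with parameter $\rho'$. This row then makes some leaf late with probability at most $Ct(\log h)e^{-c\beta^2}$.

For $|\beta|>\log h$, Lemma 2 with a perturbed $\lambda$ gives the bound $\exp(L-c\min(\beta^2,|\beta|\sqrt h))$. So the rows with $|\beta|>A$ contribute at most $C\bar te^{-cA^2}+o(1)$. All rows together contribute at most $C\bar t+o(1)$.

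*Step 2: blocks.* Cover the rows with $|\beta|\le A$ by consecutive blocks of a fixed length $r$. Each block is a translate of the profile $F(m)=\mu m$, $0\le m<r$. We mark the quantities of block $i$ by a superscript, and write $\beta_i$ for its position.

Take $y=\frac12\log h+\log\log h$ and $k=\lceil\log^3h\rceil$. By (13), with probability $1-o(1)$ no block has a node with $V<-y$. So it suffices to study the events $E_v=\bigcup_iE_v^i$, which are independent given $\mathcal F_k$. Put $Z_v^i=\psi(\beta_i)tW^i(v)u^i(v)$. Proposition 2 and Lemma 7(b) give
$$\mathbb E\sum_{v,i}\big|\mathbb P(E_v^i\mid\mathcal F_k)-Z_v^i\big|\to0.\tag{23}$$

*Step 3: one block dominates at each node.* On a line, let $\mathsf W_j^m=e^{-j\Lambda}\Phi(f_j)$ for the single starting row $m$. We claim that
$$\mathbb E\min(\mathsf W_j^m,\mathsf W_j^{m'})\le Ce^{-c\min(j,|m-m'|)}.\tag{24}$$
The minimum is a supermartingale, so we may assume that $m<m'$ and that $j$ is at most a small multiple of $m'-m$. Delete the rows from $m'$ onward in the first profile. By (9) this costs at most $Ce^{-c(m'-m)}$, and it makes the two variables independent. Now bound the minimum by the geometric mean, and use $\sqrt\Phi\le Z_{\alpha/2}$. This gives $Ce^{j(2\Lambda(\alpha/2)-\Lambda(\alpha))}$, and the exponent is negative by (26) in Appendix A. This proves (24).

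For two blocks, put
$$\mathfrak m(i,i')=\mathbb E\sum_{|v|=k}\min\big(W^i(v)u^i(v),\,W^{i'}(v)u^{i'}(v)\big).$$
This is also the mean of a minimum of two martingales, so it is bounded by its value at any level $j\le k$.

For $E\in\mathcal F_j$ and $J\ge j$, Lemma 7(b) gives
$$\mathbb E_{\mathbb Q}[u_j;E]\le(y+\chi J)\,\mathbb Q(E)+CyJ^{-1/10}.$$
Take $j=\min(k,|i-i'|)$ and $E=\{W_j^i\le W_j^{i'}\}$. By (24) and subadditivity of $\Phi$, this event has probability at most $C_re^{-cj}$ under the tilted law of block $i$. Choosing $J$ of order $e^{cj/2}$, and then exchanging $i$ and $i'$, gives $\mathfrak m(i,i')\le C_r\,y\,e^{-c'\min(k,|i-i'|)}$.

For fixed $i-i'$ we can do better. Since $u_j/y\to1$ in $L^1$ for each fixed $j$, (24) shows that $\limsup_h\mathfrak m(i,i')/y$ is at most $C\sum e^{-c|m-m'|}$, the sum running over rows $m,m'$ of the two blocks. By dominated convergence, $\sum_{i'\ne i}\mathfrak m(i,i')\le(C+o(1))y$ with $C$ independent of $r$. Therefore
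$$\mathbb E\sum_v\Big(\sum_iZ_v^i-\max_iZ_v^i\Big)\le C_A/r+o(1).\tag{25}$$

*Step 4: averaging over blocks.* Fix a small $\delta>0$ and put $y^-=(\frac12-\delta)\log h$. Define $\hat W^i,\hat U^i$ with the barrier $y^-$, using only the $k^2$ rows from the start of block $i$ onward. Put $\hat Z_v^i=\psi(\beta_i)t\,\hat W^i(v)\hat U^i(v)$.

By (9) and Lemma 5(b), discarding the other rows costs at most $Ce^{-ck^2}$ per block in $L^1$. Lowering $y$ to $y^-$ can only decrease $U_k$. By Lemma 7(b), the tilted means for the two barriers are $(1+o(1))y$ and $(1+o(1))y^-$. Thus
$$\mathbb E\sum_{v,i}|Z_v^i-\hat Z_v^i|\le C_A\delta+o(1).$$

At every node that respects the barrier, $\hat W^i\le k^2h^{1/2-\delta}$ and $\hat U^i\le Ck$. In particular $\hat Z_v^i=o(1)$ uniformly. Let $\hat D^i=\sum_v\hat W^i(v)\hat U^i(v)$. Given one line, the nodes that branch from it at a given level have expected total $\hat W^i$ at most that of their common ancestor. Summing over levels gives $\mathbb E(\hat D^i)^2\le Ck^5h^{1/2-\delta}$.

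The variables $\hat D^i$ and $\hat D^{i'}$ are independent when $|i-i'|>k^2$. Hence $\sum_{v,i}\hat Z_v^i$ has variance $O(k^7h^{-\delta})$, which tends to zero. Its mean is
$$\bar t\,\Big(\frac12-\delta\Big)\frac{\Phi(F)}r\int_{-A}^A\psi+o(1).$$

*Step 5: conclusion.* The probability $\mathbb P(E_v\mid\mathcal F_k)$ lies between the maximum and the sum of the $\mathbb P(E_v^i\mid\mathcal F_k)$. Apply (22) with $Z_v=\max_i\hat Z_v^i$, using (23), (25) and Step 4. Then let $h\to\infty$, $\delta\to0$, $r\to\infty$ and $A\to\infty$, in this order.

By subadditivity and Lemma 3, $\Phi(F)/r$ has a positive limit $\pi_*$. This gives the theorem with $c_*'=\frac12\pi_*\int\psi$. The constant is positive because $\psi(0)>0$. It is finite because Step 1 gives $1-e^{-c_*'\bar t}\le C\bar t$. ∎

## VIII. Numerical Examples

Take a binary tree with $p=0.1$, the running example of [1]. For $M=h$ the minimizer of (5) satisfies $zw=p$, and numerically $\gamma\approx1.69$ and $\theta\approx1.27$. With rounded coefficients,
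$$\mathbb ET_h=3.69\,h-1.57\log h+O(1).$$
Collecting the whole file at each relay takes at least $h^2/0.9$ slots on average. For a stream with $\Delta=2$, the centering is approximately $1.90\,h-1.05\log h+0.70\log\log h$.

## IX. Conclusion

We have found the limit law of the optimal completion time for files of size proportional to the tree height, and of the delay of a periodic stream. In the first case the links near the source leave a random shift in the limit. In the second, that shift averages out.

The constants $c_*$ and $c_*'$ are defined by limits, and we have no closed form for them. The limit laws do not cover $M/h\to0$ or $M/h\to\infty$, half duplex relays, finite buffers, or correlated losses.

## Appendix A: Proof of Lemma 4

By Jensen's inequality $\alpha/2\in\mathcal D$. We first show that
$$B_p(\alpha/2)^2<B_p(\alpha).\tag{26}$$
Under the probability measure $d\zeta/(\theta\zeta)$ on $[z,w]$, the mean of $\zeta/(1-\zeta)$ is $\mu$, and the mean of $p/(\zeta-p)$ is $\theta^{-1}\log B_p$. The second function is a strictly convex function of the first. By (4), the interval for $\alpha/2$ lies strictly inside $[z,w]$. It has half the mass and the same $\mu$.

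Subtract from the convex function its chord over the inner interval. The chord has the same mean in both cases. The remainder is negative inside and positive outside, so its mean is larger for the outer interval. This is (26).

Let $\alpha^\pm=(\theta/2,\lambda/2\pm\eta)$, with $\eta$ so small that $B_p(\alpha^+)B_p(\alpha^-)\le\kappa B_p(\alpha)$ for some $\kappa<1$ and all $p$. Write $\Phi^\pm=\Phi_{\alpha^\pm}$, and define
$$\Xi=\Phi^+\Phi^-/\Phi,\qquad\ell=\log(e+\Xi).$$

Condition on $p$. Forbid in (2) all segments that contain row $k$. By subadditivity this lowers $\Phi^\pm(f\omega)$ by at most
$$\sum_{i\le k\le m}\exp\Big(\tfrac\theta2\big(f(i)+\omega(i)+\dots+\omega(m)\big)-(\tfrac\lambda2\pm\eta)m\Big).$$
Put $\kappa_0=\mathbb Ee^{\theta\omega(0)-\lambda}<1$. For small $\eta$, Minkowski's inequality bounds the $L^2$ norm of this sum by $Ce^{\mp\eta k}\sum_{i\le k}a_i^{1/2}\kappa_0^{(k-i)/2}$.

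The modified quantity does not depend on $\omega(k)$. So the same bound holds for the $k$th martingale difference of $\Phi^\pm(f\omega)$ when the weights are revealed in order. By orthogonality and Young's inequality,
$$\mathrm{Cov}\big(\Phi^+(f\omega),\Phi^-(f\omega)\big)\le C\sum_k\Big(\sum_{i\le k}a_i^{1/2}\kappa_0^{(k-i)/2}\Big)^2\le CZ(f).$$
Lemmas 2 and 3 now give $\mathbb E_{\mathbb Q_f}\Xi(f_1)\le\kappa\,\Xi(f)+C$, which proves (11).

For (10), let $a_*=a_{m_*}$ be the largest term. By Lemma 3,
$$\sum_{m,m'}(a_ma_{m'})^{1/2}\cosh\eta(m-m')=Z_{\alpha^+}Z_{\alpha^-}\le C\,\Xi Z.$$
The left side is at least $Z^2/a_*$, so $Z\le C\,\Xi a_*$. Keeping a single term then gives $a_m\le C\,\Xi^4a_*e^{-2\eta|m-m_*|}$. Since $|x_m-X|\le C(\log(a_*/a_m)+|m-m_*|)$, (10) follows. ∎

## Appendix B: Proof of Lemma 5

We show that for $\alpha'$ near $\alpha$,
$$|\nabla\log\Phi_{\alpha'}(f)-X(f)|\le C\ell(f).\tag{27}$$
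Translate so that $X(f)=0$. The probability $\pi_m$ in (8) is a product of a right and a left factor. Let $P_k$ be the probability that the condition on the right first fails at step $k$.

Maximality of the tip gives $f(m+k)-f(m)\le\mu k+C|x_m|$. The walk has mean step larger than $\mu$, so $P_k\le e^{C|x_m|-ck}$. The score function of $k$ steps has variance $O(k)$, so Cauchy–Schwarz gives $|\nabla P_k|\le C\sqrt{kP_k}$. Since $\sum P_k\le1$, these gradients sum to at most $C(1+|x_m|)$. The left factor is treated in the same way.

Thus $|\nabla\Phi_{\alpha'}|\le C\sum_m(1+|x_m|)e^{\langle\alpha',x_m\rangle}$. By (10), the terms with $|x_m|>C\ell$ sum to $O(1)$. The others sum to at most $C\ell Z_{\alpha'}$. As $\Phi_{\alpha'}\ge cZ_{\alpha'}\ge c$, (27) follows.

Lemma 2 at $\alpha+\xi$, together with (27), gives
$$\mathbb E_{\mathbb Q_f}\exp\Big(\langle\xi,Y_n-Y_0\rangle+O\big(|\xi|(\ell_0+\ell_n)\big)\Big)=\exp\Big(\tfrac n2\xi^\top\Sigma\xi+O(n|\xi|^3)\Big).\tag{28}$$
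By (11), $\mathbb Ee^{\ell_n}\le Ce^{\ell_0}$. Cauchy–Schwarz and Jensen's inequality now give (b).

These exponential moments allow us to differentiate Lemma 2 under the expectation. So $N_n=\nabla\log\Phi(f_n)-n\nabla\Lambda$ is a martingale, and (27) gives (a).

For $\xi=O(n^{-1/2})$ and $\ell_0=o(\sqrt n)$, Hölder's inequality removes the error term on the left of (28). With the Markov property and (11), this gives the finite dimensional limits in (c). By (b), for $i<j\le n$,
$$\mathbb Q_f\big(|Y_j-Y_i|>a+Cn^{2/5}\big)\le C\exp\big(-c\min(a,\,a^2/(j-i))\big).$$
Dyadic chaining gives tightness, since the accumulated error $O(n^{2/5}\log n)$ is $o(\sqrt n)$. ∎

## Appendix C: Proof of Lemma 6

*Step 1: $f=g=f_\circ$.* We use the following known formula [16], [22]. Given the loss probabilities $p(1),\dots,p(n)$ of the line, $f_n(m)-1$ has the law of the largest point of a determinantal process on $\mathbb Z$ with kernel
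$$\mathcal K(a,b)=\frac1{(2\pi i)^2}\oint_{|\zeta|=w}\oint_{|\zeta'|=z}\frac{\Pi(\zeta)}{\Pi(\zeta')}\frac{\zeta'^{\,b}}{\zeta^{a+1}}\frac{d\zeta'd\zeta}{\zeta-\zeta'},\qquad\Pi(\zeta)=\frac{\prod_j(1-p(j)/\zeta)}{(1-\zeta)^{m+1}}.$$
The expected number of points at or above $x-1$ is
$$\mathcal I=\frac1{(2\pi i)^2}\oint\oint\frac{\Pi(\zeta)}{\Pi(\zeta')}\Big(\frac{\zeta'}\zeta\Big)^{x-1}\frac{d\zeta'd\zeta}{(\zeta-\zeta')^2}.$$

Let $n_i$ count the columns with loss $p_i$, and put $q_i=\mathbb P(p=p_i)B_{p_i}e^{-\Lambda}$. We may assume that $(n_i,m,x)$ is within $n^{3/5}$ of $n(q_i,\rho,\gamma)$. Indeed, if $(m,x)$ is further away, Lemma 2 with a perturbed $\alpha$ gains a factor $e^{-cn^{1/5}}$. If the counts are further away, the conditional form of Lemma 2 and a multinomial tail bound gain the same factor.

The phase function is
$$\Theta(\zeta)=\sum_iq_i\log(1-p_i/\zeta)-\rho\log(1-\zeta)-\gamma\log\zeta.$$
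By (6), $\Theta'(z)=\Theta'(w)=0$. The numerator of $\Theta'$ has degree $d+1$, and $d-1$ of its zeros interlace the $p_i$. So all critical points are real and simple. On $(p_d,1)$, $\Theta$ runs from $-\infty$ to $\infty$. Hence $z$ is a local maximum, $w$ is a local minimum, and $\Theta(w)<\Theta(z)$.

Follow the curve of steepest descent of $\mathrm{Re}\,\Theta$ from $w$ into the upper half plane. On it $\mathrm{Im}\,\Theta=0$, and it must end at a critical point, at some $p_i$, or at $\infty$. The following are excluded:

- the point $z$, because it is higher than $w$;
- points of $(0,p_d)$, because $\mathrm{Im}\,\Theta\ge\pi q_d$ there;
- the point $p_d$, because the only curve with $\mathrm{Im}\,\Theta=0$ that enters it is real.

So the curve ends at $\infty$. In the same way, the curve of steepest ascent from $z$ ends at $0$. Together with their reflections these form two disjoint contours, and we deform the circles to them.

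The deviation of $(n_i,m,x)$ adds $O(n^{3/5})$ times fixed logarithms to the exponent. At distance $a$ from a saddle along its contour, the real part of this addition changes by $O(n^{3/5}a^2)$. Near $0$ and $\infty$ it is dominated by $n\,\mathrm{Re}\,\Theta$. Laplace's method therefore gives, uniformly,
$$\mathcal I=n^{-1}e^{\lambda m-\theta x}\prod_iB_{p_i}^{n_i}\,\big[c\,e^{-(l_w^2+l_z^2)/n}+o(1)\big].$$
Here $l_\zeta$ is a linear form in the deviation, whose coefficients on $(m,x)$ are a nonzero multiple of $(1/(1-\zeta),-1/\zeta)$. These two vectors are linearly independent.

The second factorial moment of the number of points is $\mathcal I^2-\sum_{a,b\ge x-1}\mathcal K(a,b)\mathcal K(b,a)$. The sum is a fourfold integral over the same contours. Both terms carry the square of the exponentially small factor in $\mathcal I$, so they are negligible. By the Bonferroni inequalities the conditional probability has the same expansion as $\mathcal I$.

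Averaging over the losses turns $\prod B_{p_i}^{n_i}$ into $e^{n\Lambda}$ and makes the counts multinomial with frequencies $q_i$. The central limit theorem completes this step.

*Step 2: general profiles.* A union bound over the two end rows, with Step 1 and Lemma 3, gives $|\epsilon_n|\le C$.

For $\delta<1$, call $f$ *pure* if for some $m$ the terms $a_k$ with $k<m$ or $f(k)>f(m)$ sum to at most $\delta a_m$. Rows $k>m$ with $f(k)\le f(m)$ affect neither $f\omega$ nor $\Phi(f)$. So for pure $f$ and $g$, Step 1 applied to the two tips and the union bound give the lemma with an additional error $O(\delta)$.

Suppose $\ell(f)\le A$, and translate the tip to $0$. For a large integer $b\ge\mu$, condition on $\omega(0)=b^2$ and $\omega(1)=\dots=\omega(b)=0$. Then $f_1$ is constant on $[0,b]$, with value at least $b^2$.

Segments that avoid row $0$ contribute at most $C_A$ to $Z(f_1)$ in mean. Segments through row $0$ that end beyond $b$ contribute $a_0(f_1)$ times a variable of mean at most $Ce^{-\lambda b}$. So $f_1$ is pure with conditional probability at least $1/2$. The tilted density is at least $e^{-\Lambda}$, and therefore $\mathbb Q_f(f_1\text{ is pure})\ge c(A,\delta)$.

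By (11) the chain returns to bounded width with geometric tails. Hence the first time at which it is pure is tight, uniformly over initial profiles of bounded width. Run $f$ forward and $g$ backward until each is pure, stopping at the latest after a large fixed number of steps.

By the Markov property, the probability in the lemma, divided by $e^{n\Lambda}\Phi(f)\Phi(g)$, is the tilted mean of the same ratio for the stopped profiles and the remaining columns. The tips move by tight amounts and $\varphi$ is uniformly continuous. Thus $\limsup|\epsilon_n|\le C\delta$, and $\delta$ is arbitrary. ∎

## Appendix D: Proof of Lemma 7

Let $\tilde N_j=-\sigma\langle\alpha,N_j\rangle$ and $q_n=\mathbb Q(\tau>n)$. Put
$$\Gamma_n=\max_{1\le j\le2n}\big(|R_j-\tilde N_j|+|\tilde N_j-\tilde N_{j-1}|+\ell_j\big).$$
By admissibility, (11) and Lemma 5, $\mathbb E[\Gamma_n;\Gamma_n>n^{2/5}]=O(n^{-10})$.

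For $n\le n'\le2n$, on $\{\tau>n\}$ we have $|U_{n'}-\tilde N_{\tau\wedge n'}-y|\le2\Gamma_n$. Optional stopping gives
$$\mathbb E\big|\mathbb E[U_{n'}\mid\mathcal F_n]-U_n\big|\le Cn^{2/5}q_n+Cn^{-10}.\tag{29}$$
By Lemma 5(c) there is $\epsilon>0$ such that, from any state of width at most $n^{2/5}$, the process $\sigma V$ falls by $2\epsilon\sqrt n$ within $n$ steps with probability at least $3/4$ for large $n$. Splitting according to whether $U_n\ge\epsilon\sqrt n$ gives
$$q_{2n}\le\frac{\mathbb EU_n}{\epsilon\sqrt n}+\frac{q_n}4+Cn^{-10}.\tag{30}$$

(a) Let $e_n=\max(1,\mathbb EU_n,\epsilon\sqrt n\,q_n/4)$. By (29) and (30), $e_{2n}\le(1+Cn^{-1/10})e_n$ for large $n$. At $n=\lceil Cy^2\rceil$ we have $e_n\le Cy$. Iterating gives $q_n\le Cy/\sqrt n$ for all $n$. By (11), $\mathbb E[e^{\ell_n};\tau>n]\le Cq_{\lfloor n/2\rfloor}+C\kappa^{n/2}$, which proves (a).

(b) Sum (29) over dyadic scales. The last assertion follows because $U_J/y\to1$ in $L^1$ for fixed $J$, and $u_k=\mathbb E[u_J\mid\mathcal F_k]$.

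(c) By Lemma 5, $\mathbb E[|N_{j+1}-N_j|^2\mid\mathcal F_j]\le C\ell_j^2$. Optional stopping and (a) give
$$\mathbb E[|Y_n|^2;\tau>n]\le Cy\sqrt n.\tag{31}$$
Put $\mathrm d(Y)=(-\sigma\langle\alpha,Y\rangle)_+$. Let $G_\epsilon(Y)$ be the mean of $\phi$ at time $1-\epsilon$ for the limiting Brownian motion, started at $Y$ and killed when $\mathrm d=0$. The reflection principle gives
$$G_\epsilon(Y)=\mathrm d(Y)\Big(\int\phi\,d\nu_\sigma+O(|Y|+\epsilon)\Big).$$
Let $n_1=\lfloor\epsilon n\rfloor$. By Lemma 5(c), the bound on $\Gamma_n$, and (a),
$$\sqrt n\,\mathbb E[\phi(Y_n/\sqrt n);\tau>n\mid\mathcal F_{n_1}]=\sqrt n\,G_\epsilon(Y_{n_1}/\sqrt n)\,\mathbf 1[\tau>n_1]$$
up to $o(y)$ in $L^1$. By (31), the right side is $U_{n_1}\int\phi\,d\nu_\sigma$ up to $O(y\sqrt\epsilon)+o(y)$ in $L^1$. Condition on $\mathcal F_k$, use (b), and let $\epsilon\to0$.

(d) Replace $R_j$ by $\min(R_j,\tilde R_j-y)$ for $j\ge k$. The new process is admissible uniformly in $k\ge y^3$, and it has the same $U_{k-1}$. By (b), the two values of $\mathbb Eu_0$ differ by at most $Cyk^{-1/10}$. Apply (c) with $\phi=1$ to both processes and subtract. ∎

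## Appendix E: Proof of Lemma 8

The profile $g_{k'}^{\mathcal S}$ is a maximum of finitely many profiles, each built from $k'$ columns. Minkowski's inequality, as in Appendix A, shows that $\Phi^\pm(g_{k'}^{\mathcal S})\in L^2$ and $\Phi(g_{k'}^{\mathcal S})\in L^{1+c}$ under $\mathbb P$. Its tip has exponential tails under $\mathbb P$. The moment assumptions follow by Hölder's inequality.

Let $V_i^{\mathcal S}$, $W_i^{\mathcal S}$ and $\ell_i$ refer to $g_i^{\mathcal S}$. By (9),
$$\mathbb E_{\mathbb Q^{\mathcal S}}\big[e^{H_i}/W_i^{\mathcal S}\big]=CK^i\,\mathbb Ee^{H_i}\le Ce^{Ci^{1/4}}.$$
So $H_i+V_i^{\mathcal S}$ is at most $Ci^{1/4}+C\ell_i$ plus a variable with an exponential tail, uniformly in $i$.

In the other direction $H_i\ge-V_i'$, which settles the case $k'=0$. Let $k'\ge1$, and let $g_i$ be the backward profile of the given leaf. For $b>0$, let $\bar g_i$ be the evolution of the restriction of $g_{k'}^{\mathcal S}$ to the rows where it exceeds $b$. Since $g_{k'}\ge0$ on all nonnegative rows,
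$$g_i^{\mathcal S}\le(g_i+b)\vee\bar g_i.$$
If $V_i'>V_i^{\mathcal S}+\theta b$, the tip of $g_i^{\mathcal S}$ must come from $\bar g_i$, and so $\Phi(\bar g_i)/\Phi(g_i^{\mathcal S})\ge e^{-C\ell_i}$. By Lemma 2 this ratio has tilted mean $C\,\mathbb E\Phi(\bar g_{k'})$. Increasing $\theta$ slightly bounds that mean by $Ce^{-cb}$. With (11), it follows that $V_i'-V_i^{\mathcal S}$ has an exponential upper tail, uniformly in $i$. ∎

## References

[1] R. Yadgar, A. Cohen, O. Gurewitz, "Asymptotic analysis for reliable data dissemination in shared loss multicast trees," arXiv:1506.05819.

[2] M. Ghaderi, D. Towsley, J. Kurose, "Reliability gain of network coding in lossy wireless networks," INFOCOM, 2008.

[3] B. Swapna, A. Eryilmaz, N. Shroff, "Throughput-delay analysis of random linear network coding for wireless broadcasting," *IEEE Trans. Inf. Theory*, 2013.

[4] T. Dikaliotis, A. Dimakis, T. Ho, M. Effros, "On the delay of network coding over line networks," ISIT, 2009.

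[5] B. Haeupler, M. Kim, M. Médard, "Optimality of network coding with buffers," ITW, 2011.

[6] J. K. Sundararajan, D. Shah, M. Médard, "ARQ for network coding," ISIT, 2008.

[7] F. Baccelli, A. Chaintreau, Z. Liu, A. Riabov, "The one-to-many TCP overlay: a scalable and reliable multicast architecture," INFOCOM, 2005.

[8] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Adv. Appl. Probab.*, 1976.

[9] L. Addario-Berry, B. Reed, "Minima in branching random walks," *Ann. Probab.*, 2009.

[10] E. Aïdékon, "Convergence in law of the minimum of a branching random walk," *Ann. Probab.*, 2013.

[11] S. Lalley, T. Sellke, "A conditional limit theorem for the frontier of a branching Brownian motion," *Ann. Probab.*, 1987.

[12] M. Bramson, J. Ding, O. Zeitouni, "Convergence in law of the maximum of nonlattice branching random walk," arXiv:1404.3423.

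[13] I. Grama, S. Mentemeier, H. Xiao, "The extremal position of a branching random walk on the general linear group," arXiv:2206.04941.

[14] M. A. Belloum, "The extremal process of a cascading family of branching Brownian motion," arXiv:2202.01584.

[15] I. Benjamini, P. Maillard, "Point-to-point distance in first passage percolation on (tree) × Z," arXiv:1310.4018.

[16] K. Johansson, "Shape fluctuations and random matrices," *Comm. Math. Phys.*, 2000.

[17] S.-S. Byun, C. Charlier, P. Moreillon, N. Simm, "Precise large deviations in geometric last passage percolation," arXiv:2510.17470.

[18] S. Ganguly, M. Hegde, L. Zhang, "Brownian bridge limit of path measures in the upper tail of KPZ models," arXiv:2311.12009.

[19] E. Emrah, C. Janjigian, T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285.

[20] D. Denisov, A. Sakhanenko, V. Wachtel, "First-passage times for random walks with nonidentically distributed increments," *Ann. Probab.*, 2018.

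[21] I. Grama, R. Lauvergnat, É. Le Page, "Limit theorems for Markov walks conditioned to stay positive under a spectral gap assumption," *Ann. Probab.*, 2018.

[22] A. Okounkov, "Infinite wedge and random partitions," *Selecta Math.*, 2001.
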